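# Inductive Refutable Inference of Languages Defined by Expressions of Bounded Choice Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens Sato's characterization and sufficient condition for refutable inferability from complete data. Starting from an indexed family that contains the empty language, we form expressions with union, intersection, concatenation, shuffle and their iterations. The size of an expression is not bounded. We bound only its *choice depth*, which counts along each path the unions and those concatenations and shuffles that have an argument containing the empty string.

We show that Sato's conditions, namely decidable consistency, M-finite thickness and finite elasticity, make every class of bounded choice depth refutably inferable. If the family also contains the language of all nonempty strings, these conditions are necessary. For expressions without intersection, we give a characterization by finite tell-tales in which M-finite thickness is replaced by a weaker, necessary condition. Over two or more letters, the bound on choice depth cannot be relaxed for hereditary sets of terms. Finally, we apply the results to systems of language equations and to length-bounded elementary formal systems.

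## 1. Introduction

In identification in the limit, due to Gold [6], a machine reads examples of an unknown language and must eventually settle on a correct hypothesis. Mukouchi and Arikawa [14] required in addition that the machine refute its hypothesis space whenever the target lies outside it. They characterized the indexed families for which this is possible from complete data.

Sato [17, Theorem 3.13] expressed this inferability by Angluin's finite tell-tales [3], for families with M-finite thickness and decidable consistency. She deduced that finite elasticity is then sufficient, and that it remains sufficient after a *bounded number* of language operations [17, Theorems 3.14, 3.16 and Corollary 3.18].

Preservation of finite elasticity under one operation was studied by Wright [19], Moriyama and Sato [12] and Kanazawa [9]. Akama [1] extended it to all monotone continuous maps. Some operations are also known to be repeatable when used alone: intersection (cf. [10]), and concatenation of languages without the empty string (Kanazawa; see [1, Corollary 1]). Repeated unions need a stronger hypothesis [2]. None of these results covers unbounded alternation of different operations.

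In the present paper we remove the bound on the number of operations and bound only the choice depth. Our main result, Theorem 3.4, concerns an indexed family containing $\emptyset$ and $\Sigma^+$. It states that all the classes of bounded choice depth over the family are refutably inferable if and only if consistency is decidable, the family has M-finite thickness, and every language has a finite tell-tale within it. Thus M-finite thickness, an assumption in [17], becomes part of an exact characterization. Theorem 3.3 treats expressions without intersection and, for families containing $\emptyset$, extends Sato's characterization in both hypothesis and conclusion.

The main step is Lemma 2.11 on nested intersections and iterations. It uses the minimal bad sequence method of Nash-Williams [15], whose topological forms are found in [7] and [11]. Its induction along a chain of operators resembles the derivation of the gap condition in [5]. For the topological view of language classes, see [1] and [4].

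In §2 we prove the set theoretic results. In §3 we derive the characterizations and show that the bound on choice depth is necessary for hereditary sets of terms. In §4 we treat recursive definitions.

## 2. Language Classes and Expressions

### 2.1. Closed Classes and Finite Tell-tales

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string and $N=\{1,2,\dots\}$. A language is *$\lambda$-free* if it omits $\lambda$, and a class is $\lambda$-free if all its members are. We write $L^{\le l}$ for the set of strings in $L$ of length at most $l$, and put $\mathcal L^{\le l}=\{L^{\le l}\mid L\in\mathcal L\}$.

As in [17], $\mathcal{IFR}$ denotes the collection of indexed families of recursive languages. A class $\mathcal L$ belongs to $\mathcal{ECN}$ if one can decide, given finite sets $T$ and $F$, whether some member includes $T$ and is disjoint from $F$. Equivalently, the finite set $\mathcal L^{\le l}$ is computable from $l$.

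**DEFINITION 2.1.** Let $\mathcal L$ be a class.

1. A language $L$ *has ftt within* $\mathcal L$ if there is a finite $T\subseteq L$, called a finite tell-tale, such that no $X\in\mathcal L$ satisfies $T\subseteq X\subsetneq L$.
2. A *bad sequence* in $\mathcal L$ is an infinite sequence $(L_i,w_i)_{i\ge0}$ with $L_i\in\mathcal L$, $w_i\notin L_i$, and $w_i\in L_j$ for $i<j$. The class has *finite elasticity* if it has no bad sequence.
3. A *basis* for $T$ is a finite $\mathcal F\subseteq\mathcal L$ such that, whenever $T\subseteq X\in\mathcal L$, some $X'\in\mathcal F$ satisfies $T\subseteq X'\subseteq X$. The class has *M-finite thickness* if every nonempty finite $T$ has a basis.
4. The class has *weak M-finite thickness* if, for every nonempty finite $T$, any set of strings that meets all members including $T$ has a finite subset that meets them all.

The first three notions are equivalent to those in [17]. M-finite thickness implies its weak form, since it suffices to meet the members of a basis that include $T$.

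We write $L_i\to L$ if, for each $l$, we have $L_i^{\le l}=L^{\le l}$ for almost all $i$. With this convergence the languages form the Cantor space, which is compact. The words *closed* and *closure* of a class refer to this space.

**DEFINITION 2.2.** An operation $f(X_1,\dots,X_r)$ on languages is *finitary* if it is monotone and, for some recursive $h$, the set $f(X_1,\dots,X_r)^{\le l}$ is computable from $l$ and the sets $X_j^{\le h(l)}$.

Such an operation is continuous. We write $f(\mathcal L_1,\dots,\mathcal L_r)$ for the class of its values with $X_j\in\mathcal L_j$. The next two lemmas are essentially known ([17, Theorem 2.24], [1]).

**LEMMA 2.3.** *A class $\mathcal L$ has finite elasticity if and only if, whenever $L_i\in\mathcal L$ and $L_i\to L$, we have $L\subseteq L_i$ for almost all $i$.*

PROOF. Suppose that $L\not\subseteq L_i$ for infinitely many $i$. Given $w_0,\dots,w_{n-1}\in L$, choose such an $L_i$ containing these strings, and take $w_n\in L\setminus L_i$. This produces a bad sequence. Conversely, the languages of a bad sequence have a convergent subsequence. Its limit contains every $w_i$, so it is included in no $L_i$. □

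In particular, if $\mathcal L$ has finite elasticity, every language $L$ has a neighborhood in which all members of $\mathcal L$ include $L$.

**LEMMA 2.4.** *Let $f$ be finitary. Each of the following properties passes from $\mathcal L_1,\dots,\mathcal L_r$ to $\mathcal L_1\cup\dots\cup\mathcal L_r$ and to $f(\mathcal L_1,\dots,\mathcal L_r)$: membership in $\mathcal{IFR}$, membership in $\mathcal{ECN}$, closedness, and finite elasticity.*

PROOF. The first two properties follow from the definitions, and the third from compactness. A bad sequence in a finite union has a bad subsequence in one of the classes.

Suppose that the image has infinite elasticity. By Lemma 2.3, there are tuples $\mathbf X_i$ with $f(\mathbf X_i)\to L$ and $L\not\subseteq f(\mathbf X_i)$ for all $i$. Passing to a subsequence, assume $\mathbf X_i\to\mathbf X$. If every $\mathcal L_j$ had finite elasticity, then $\mathbf X\subseteq\mathbf X_i$ componentwise for large $i$. This would give $L=f(\mathbf X)\subseteq f(\mathbf X_i)$, a contradiction. □

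The following is a form of the familiar description of closed sets in the patch topology (cf. [8]).

**LEMMA 2.5.** *Let $\emptyset\in\mathcal L$. Then $\mathcal L$ is closed if and only if it has weak M-finite thickness and every $L\notin\mathcal L$ has ftt within $\mathcal L$.*

PROOF. Let $\mathcal L$ be closed. The members including $T$ form a compact class, and each set $\{X\mid w\in X\}$ is open. This gives weak M-finite thickness. If $L$ has no ftt, there are $L_l\in\mathcal L$ with $L^{\le l}\subseteq L_l\subsetneq L$. Then $L_l\to L$, so $L\in\mathcal L$.

Conversely, let $L\notin\mathcal L$. Since $L\ne\emptyset$, it has a nonempty finite tell-tale $T$. The complement of $L$ meets every member including $T$, and hence so does a finite subset $F$ of it. The languages that include $T$ and avoid $F$ form a neighborhood of $L$ disjoint from $\mathcal L$. □

**LEMMA 2.6.** *Let $\emptyset\in\mathcal L$. The following statements are equivalent:*

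(i) *$\mathcal L$ has M-finite thickness, and every language has ftt within $\mathcal L$.*

(ii) *$\mathcal L$ is closed and has finite elasticity.*

(iii) *$\mathcal L$ has M-finite thickness and finite elasticity.*

PROOF. ((i) ⇒ (ii)) Let $L_i\in\mathcal L$ and $L_i\to L$. We show that $L\in\mathcal L$ and $L\subseteq L_i$ for almost all $i$. This is clear if $L=\emptyset$. Otherwise take a nonempty finite tell-tale $T$ of $L$ and a basis $\mathcal F$ for $T$. For almost all $i$, choose $M_i\in\mathcal F$ with $T\subseteq M_i\subseteq L_i$. Any $M$ chosen infinitely often satisfies $T\subseteq M\subseteq L$, and so equals $L$. Thus $M_i=L$ for almost all $i$.

((ii) ⇒ (iii)) For each member $L\supseteq T$, take a neighborhood in which all members include $L$. Finitely many of these cover the compact class of members including $T$. The corresponding languages $L$ form a basis.

((iii) ⇒ (i)) A language without ftt is a limit of members that are proper subsets of it. This contradicts Lemma 2.3. □

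### 2.2. Choice Depth

Let $\mathcal{OPE}=\{\cup,\cap,\cdot,\diamond,+,*,\dagger\}$. Here $X\diamond Y$ is the set of interleavings of a string of $X$ with a string of $Y$, and
$$X^\dagger=\{\lambda\}\cup X\cup(X\diamond X)\cup\cdots$$
is the iterated shuffle, which we add to the operations of [17]. We call $\cdot$ and $\diamond$ *products*, and $+,*,\dagger$ *iterations*. All seven operations are finitary with $h(l)=l$.

The iterations are idempotent and satisfy $X\subseteq X^+\subseteq X^*\subseteq X^\dagger$. Hence the composite of two iterations is the larger one.

**DEFINITION 2.7.** Let $O\subseteq\mathcal{OPE}$. An *expression* over $\mathcal L$ and $O$ is a finite tree with members of $\mathcal L$ at its leaves and operations of $O$ at its other nodes. Each node has a language as its value.

A *choice node* is a union, or a product at least one of whose arguments contains $\lambda$. The *choice depth* of an expression is the largest number of choice nodes on a path from the root to a leaf. We denote by $\mathcal L[n,O]$ the class of values of expressions of choice depth at most $n$.

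Thus $\mathcal L[n,\emptyset]=\mathcal L$. The class $\mathcal L[n,O]$ includes Sato's class $\mathcal L(n,O)$, which allows only $n$ operations in all.

For example, let $A=\{a^{4^i}\mid i\ge0\}$ and $B=\{a^{2\cdot4^i}\mid i\ge0\}$. The expressions
$$A^+,\quad (A^+\cap B)^+,\quad ((A^+\cap B)^+\cap A)^+,\quad\dots$$
have choice depth $0$ and the distinct values $\{a^{2^i}\}^+$, $i\ge0$. In contrast, every $\mathcal L(n,O)$ is finite when $\mathcal L=\{A,B\}$.

Cutting an expression at its topmost choice nodes, we obtain
$$\mathcal L[n,O]=\mathcal B_n[0,O], \tag{1}$$
where $\mathcal B_0=\mathcal L$ and, for $n\ge1$,
$$\mathcal B_n=\mathcal L\cup\bigcup_{f\in O\cap\{\cup,\cdot,\diamond\}}f(\mathcal L[n-1,O],\mathcal L[n-1,O]).$$

We therefore study $\mathcal C=\mathcal B[0,O]$ for a given class $\mathcal B$. The following notation will be used.

- $\mathcal D^\circ$ consists of the members of $\mathcal D$ and their images under the iterations in $O$.
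- $PROD(\mathcal D)$ consists of the products, of the kinds in $O$, of two $\lambda$-free members of $\mathcal D$.
- $\mu(X)$ is the least length of a nonempty string in $X$, or $\infty$ if there is none.
- $\mathcal C_k=\{X\in\mathcal C\mid\mu(X)\le k\}$. In particular, $\mathcal C_0$ has no members.

Iterations do not change $\mu$, and $\mu$ is additive on products of $\lambda$-free languages. Consequently,
$$X\in PROD(\mathcal C)\text{ and }\mu(X)\le k\quad\Longrightarrow\quad X\in PROD(\mathcal C_{k-1}). \tag{2}$$

**LEMMA 2.8.** *Membership in $\mathcal{IFR}$ and membership in $\mathcal{ECN}$ each pass from $\mathcal L$ to $\mathcal L[n,O]$.*

PROOF. By (1) and Lemma 2.4, it suffices to treat $\mathcal B[0,O]$. If $\mathcal B\in\mathcal{IFR}$, the values of expressions are uniformly recursive. Hence choice depth is computable, and the expressions of depth $0$ can be enumerated.

If $\mathcal B\in\mathcal{ECN}$, start with $\mathcal B^{\le l}$. Repeatedly apply the operations of $O\setminus\{\cup\}$, truncating at length $l$ and taking products only of $\lambda$-free sets. After finitely many rounds nothing new appears, and the result is $\mathcal C^{\le l}$. □

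### 2.3. Generated Classes with M-finite Thickness

**THEOREM 2.9.** *If $\mathcal B$ contains $\emptyset$ and has M-finite thickness, then $\mathcal C=\mathcal B[0,O]$ has M-finite thickness.*

PROOF. Put $\|T\|=\sum_{w\in T}3^{|w|}$. Only finitely many sets satisfy $\|T\|\le t$. If $w$ is an interleaving of $r\ge2$ nonempty strings $v_1,\dots,v_r$, then
$$3^{|v_1|}+\dots+3^{|v_r|}<3^{|w|}. \tag{3}$$

Define finite classes $\mathcal F_t\subseteq\mathcal C$ as follows. Let $\mathcal F_0=\{\emptyset\}$. For $t\ge1$, take $\mathcal F_{t-1}^\circ\cup PROD(\mathcal F_{t-1})$ together with a basis in $\mathcal B$ for every $T$ with $0<\|T\|\le t$. If $\cap\in O$, also add all finite intersections of these languages. The result is $\mathcal F_t$.

CLAIM: If $\|T\|\le t$ and $T\subseteq X\in\mathcal C$, then $T\subseteq X'\subseteq X$ for some $X'\in\mathcal F_t$.

PROOF OF THE CLAIM. We use induction on $t$ and, for fixed $t$, on an expression of depth $0$ for $X$. If $T=\emptyset$, take $X'=\emptyset$. The case of a leaf holds by construction. If $X=Y\cap Z$, intersect the languages obtained for $Y$ and $Z$.

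Let $X$ be a product of $\lambda$-free languages $Y$ and $Z$. Split each string of $T$ into a string of $Y$ and a string of $Z$. The parts form sets $S_1\subseteq Y$ and $S_2\subseteq Z$, and $\|S_j\|<\|T\|$ by (3). Thus there are $Y',Z'\in\mathcal F_{t-1}$ with $S_1\subseteq Y'\subseteq Y$ and $S_2\subseteq Z'\subseteq Z$. They are $\lambda$-free, and their product is the required $X'$.

Finally, let $X=c(Y)$ for an iteration $c$. If $T\subseteq Y$, use the language obtained for $Y$. Otherwise, each string of $T\setminus Y$ either is $\lambda$, in which case $c\ne+$, or is formed under $c$ from at least two nonempty strings of $Y$. Let $S$ consist of these parts and of $T\cap Y$. Then $S\subseteq Y$, $T\subseteq c(S)$ and $\|S\|<\|T\|$. Choose $Y'\in\mathcal F_{t-1}$ with $S\subseteq Y'\subseteq Y$, and put $X'=c(Y')$.

By the claim, $\mathcal F_{\|T\|}$ is a basis for $T$. □

Without intersection, closedness is preserved with no assumption on thickness.

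**THEOREM 2.10.** *If $\mathcal B$ is closed, $\emptyset\in\mathcal B$ and $\cap\notin O$, then $\mathcal C=\mathcal B[0,O]$ is closed.*

PROOF. The conditions $\lambda\notin X$ and $\mu(X)\le k$ are both open and closed. By Lemma 2.4, $\mathcal D^\circ$ and $PROD(\mathcal D)$ are therefore closed whenever $\mathcal D$ is.

Consecutive iterations collapse to one, so $\mathcal C=(\mathcal B\cup PROD(\mathcal C))^\circ$. By (2),
$$\mathcal C_k=\{X\in(\mathcal B\cup PROD(\mathcal C_{k-1}))^\circ\mid\mu(X)\le k\}.$$
By induction, every $\mathcal C_k$ is closed.

A nonempty limit $L$ of members of $PROD(\mathcal C)$ is $\lambda$-free, so $k=\mu(L)$ is finite. By (2), $L$ is a limit of members of the closed class $PROD(\mathcal C_{k-1})$, and hence belongs to it. Since $\emptyset\in\mathcal B$, the class $\mathcal B\cup PROD(\mathcal C)$ is closed. Thus $\mathcal C$ is closed. □

### 2.4. Generated Classes with Finite Elasticity

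Intersections and iterations can alternate arbitrarily often without changing $\mu$. Induction on $\mu$ does not control them, so we need the following lemma.

Write $c_1,c_2,c_3$ for $+,*,\dagger$. Let $K_r(\mathcal B)$ be the class of values of all expressions over $\mathcal B$ and $\{\cap,c_1,\dots,c_r\}$.

**LEMMA 2.11.** *If $\mathcal B$ has finite elasticity, then so does $K_r(\mathcal B)$, for $0\le r\le3$.*

PROOF. We use induction on $r$, for all $\mathcal B$ simultaneously. If an intersection contains $w_0,\dots,w_{i-1}$ and omits $w_i$, one of the intersected languages does the same. This settles $r=0$.

Let $r\ge1$ and $\mathcal P=c_r(K_r(\mathcal B))$. Since $K_r(\mathcal B)=K_{r-1}(\mathcal B\cup\mathcal P)$, it suffices to show that $\mathcal P$ has finite elasticity.

For each $P\in\mathcal P$, fix an expression over $\mathcal B$ and $\{\cap,c_1,\dots,c_r\}$ with value $P$, root $c_r$, and the least possible number $s(P)$ of nodes. The *components* of $P$ are the values of the topmost $c_r$-nodes strictly below the root.

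CLAIM A: Every component $Q$ of $P$ satisfies $Q\in\mathcal P$, $s(Q)<s(P)$ and $P\subseteq Q$.

PROOF OF CLAIM A. The first two assertions are immediate. Since $c_r(Q)=Q$, we have $c_j(Q)=Q$ for all $j\le r$. Follow the path from the node of $Q$ to the root. Neither an intersection nor an application of such a $c_j$ takes a subset of $Q$ outside $Q$. Hence $P\subseteq Q$.

Suppose that $\mathcal P$ has a bad sequence. Choose pairs $(P_i,w_i)$ successively so that $(P_0,w_0),\dots,(P_i,w_i)$ begins a bad sequence in $\mathcal P$, with $s(P_i)$ as small as possible. The resulting infinite sequence is bad. Let $\mathcal Q$ be the class of all components of the $P_i$.

CLAIM B: $\mathcal Q$ has finite elasticity.

PROOF OF CLAIM B. Let $(Q_j,v_j)_{j\ge0}$ be bad, where $Q_j$ is a component of $P_{i(j)}$. After deleting an initial segment, we may assume that $m=i(0)$ is the least of the numbers $i(j)$. For $i<m$ and every $j$, Claim A gives $w_i\in P_{i(j)}\subseteq Q_j$. Therefore
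$$(P_0,w_0),\dots,(P_{m-1},w_{m-1}),(Q_0,v_0),(Q_1,v_1),\dots$$
is a bad sequence in $\mathcal P$. But $s(Q_0)<s(P_m)$, contrary to the choice of $P_m$.

By Claim B, the induction hypothesis and Lemma 2.4, the class $c_r(K_{r-1}(\mathcal B\cup\mathcal Q))$ has finite elasticity. It contains every $P_i$, a contradiction. □

**THEOREM 2.12.** *If $\mathcal B$ has finite elasticity, then so does $\mathcal C=\mathcal B[0,O]$.*

PROOF. Take an expression of depth $0$ for a member of $\mathcal C_k$. Descend from the root through intersections and iterations, stopping at leaves and products. The value of $\mu$ does not increase on the way. Hence (2) gives
$$\mathcal C_k\subseteq K_3(\mathcal B\cup PROD(\mathcal C_{k-1})).$$
By Lemmas 2.4 and 2.11 and induction, every $\mathcal C_k$ has finite elasticity.

In a bad sequence in $\mathcal C$, one of the distinct strings $w_0,w_1$ is nonempty. If its length is $k$, the sequence lies in $\mathcal C_k$ from its third term on. This is impossible. □

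**THEOREM 2.13.** *Let $\mathcal L$ be a closed class containing $\emptyset$, and let $n\ge0$.*

(i) *If $\cap\notin O$, then $\mathcal L[n,O]$ is closed.*

(ii) *If $\mathcal L$ has finite elasticity, then, for every $O$, the class $\mathcal L[n,O]$ is closed and has finite elasticity and M-finite thickness.*

PROOF. We use (1) and induction on $n$. In (i), $\mathcal B_n$ is closed by Lemma 2.4, so Theorem 2.10 applies.

In (ii), $\mathcal B_n$ is closed and has finite elasticity by Lemma 2.4. It has M-finite thickness by Lemma 2.6. Theorems 2.9 and 2.12 give M-finite thickness and finite elasticity of $\mathcal B_n[0,O]$, which is then closed by Lemma 2.6. □

So far we have used only that letters have positive integer lengths, that length is additive, and that the strings of length at most $l$ form a finite set computable from $l$. The results above therefore also hold for a countable alphabet with such a length function. We shall use this in §4.

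The next lemma supplies the converse.

**LEMMA 2.14.** *If $\Sigma^+\in\mathcal L$ and $\mathcal L$ has infinite elasticity, then $\mathcal L[1,\{\cup,\cap,\cdot\}]$ has uncountable closure.*

PROOF. Take a bad sequence $(L_i,w_i)$. The $w_i$ are distinct, so we may assume that their lengths increase strictly. The language
$$D_i=L_i\cup(\Sigma^+)^{|w_i|+1}$$
has an expression of choice depth $1$, and it contains $w_j$ exactly when $j\ne i$. Finite intersections of the $D_i$ also have expressions of choice depth $1$. Hence $\bigcap_{i\in I}D_i$ lies in the closure for every nonempty set $I$ of indices. These languages are pairwise distinct. □

## 3. Refuting Machines and Inferability

A *complete presentation* of a language lists every string with its membership value. A class $\mathcal L\in\mathcal{IFR}$ is *refutably inferable* if some effective machine, on any complete presentation of any language $L$, converges to an index of $L$ when $L\in\mathcal L$, and stops with a refutation otherwise. Inferability from positive data has its usual meaning [3].

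We use two published results. The first is [17, Theorem 3.12] in our notation: a language outside $\mathcal L$ has a pair of definite finite tell-tales exactly when it lies outside the closure of $\mathcal L$.

**THEOREM 3.1** (Mukouchi and Arikawa [14]). *A class in $\mathcal{IFR}$ is refutably inferable if and only if it is closed and belongs to $\mathcal{ECN}$.*

**THEOREM 3.2** (Wright [19], with [13]). *A class in $\mathcal{IFR}$ with finite elasticity is inferable from positive data.*

By Theorem 3.1, a class with uncountable closure is contained in no refutably inferable class.

### 3.1. Characterizations

We assume $\emptyset\in\mathcal L$ in the characterizations. Some convention on the empty target is needed in [17] as well. Indeed, the class of singletons satisfies Sato's sufficient condition, but cannot be refuted on a presentation of $\emptyset$.

**THEOREM 3.3.** *Let $\mathcal L\in\mathcal{IFR}$ contain $\emptyset$. The following statements are equivalent:*

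(i) *$\mathcal L\in\mathcal{ECN}$, $\mathcal L$ has weak M-finite thickness, and every $L\notin\mathcal L$ has ftt within $\mathcal L$.*

(ii) *$\mathcal L$ is refutably inferable.*

(iii) *$\mathcal L[n,O]$ is refutably inferable for all $n\ge0$ and all $O\subseteq\mathcal{OPE}\setminus\{\cap\}$.*

PROOF. Lemma 2.5 and Theorem 3.1 give (i) ⇔ (ii). Lemma 2.8 and Theorems 2.13 (i) and 3.1 give (ii) ⇒ (iii). For the converse, take $O=\emptyset$. □

The class $\{\emptyset,\Sigma^+\}\cup\{\Sigma^+\setminus\{w\}\mid w\in\Sigma^+\}$ satisfies these statements but lacks M-finite thickness. Its finite intersections include all cofinite subsets of $\Sigma^+$, which form a class with uncountable closure. Thus intersection cannot be admitted in (iii).

Our main theorem determines when all the operations can be admitted.

**THEOREM 3.4.** *Let $\mathcal L\in\mathcal{IFR}$ contain $\emptyset$ and $\Sigma^+$. The following statements are equivalent:*

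(i) *$\mathcal L\in\mathcal{ECN}$, $\mathcal L$ has M-finite thickness, and every language has ftt within $\mathcal L$.*

(ii) *$\mathcal L\in\mathcal{ECN}$, and $\mathcal L$ has M-finite thickness and finite elasticity.*

(iii) *$\mathcal L[n,O]$ is refutably inferable for all $n\ge0$ and all $O\subseteq\mathcal{OPE}$.*

(iv) *$\mathcal L$ and $\mathcal L[1,\{\cup,\cap,\cdot\}]$ are refutably inferable.*

*Under (ii), every $\mathcal L[n,O]$ itself satisfies (ii) and is inferable from positive data. The assumption $\Sigma^+\in\mathcal L$ is used only for (iv) ⇒ (ii).*

PROOF. Lemma 2.6 gives (i) ⇔ (ii).

((ii) ⇒ (iii)) By Lemma 2.6, $\mathcal L$ is closed. By Lemma 2.8 and Theorem 2.13 (ii), $\mathcal L[n,O]$ belongs to $\mathcal{IFR}\cap\mathcal{ECN}$, is closed, and has M-finite thickness and finite elasticity. Theorems 3.1 and 3.2 give both kinds of inferability.

((iii) ⇒ (iv)) This is immediate.

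((iv) ⇒ (ii)) By Theorem 3.1, $\mathcal L$ is closed and belongs to $\mathcal{ECN}$. The second class in (iv) is closed and countable, so $\mathcal L$ has finite elasticity by Lemma 2.14. Lemma 2.6 now gives M-finite thickness. □

If the hypothesis space may be enlarged, no condition on thickness is needed.

**COROLLARY 3.5.** *Let $\mathcal L\in\mathcal{IFR}\cap\mathcal{ECN}$. If $\mathcal L$ has finite elasticity, then every $\mathcal L[n,O]$ is contained in a refutably inferable class. The converse holds when $\Sigma^+\in\mathcal L$.*

PROOF. The converse follows from Lemma 2.14. For the first assertion, let $\mathcal H$ be the closure of $\mathcal L\cup\{\emptyset\}$. These two classes have the same truncations, so $\mathcal H\in\mathcal{ECN}$. In a bad sequence in $\mathcal H$, each $L_i$ could be replaced by a member of $\mathcal L\cup\{\emptyset\}$ agreeing with it on $w_0,\dots,w_i$. Hence $\mathcal H$ has finite elasticity.

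For $S\in\mathcal H^{\le l}$, define a language $H_{l,S}$ as follows. It agrees with $S$ up to length $l$. The longer strings are considered in length-lexicographic order, and a string is admitted exactly when all members of $\mathcal H$ consistent with the earlier decisions contain it. These languages are uniformly recursive and belong to the closed class $\mathcal H$.

Given $L\in\mathcal H$, Lemma 2.3 provides an $l$ such that every member agreeing with $L$ up to length $l$ includes $L$. Then $H_{l,L^{\le l}}=L$. Thus $\mathcal H\in\mathcal{IFR}$. By Lemma 2.6 and Theorem 3.4, $\mathcal H[n,O]$ is refutably inferable. □

### 3.2. Necessity of Bounded Choice Depth

A *term* is an expression with distinct variables at its leaves. For a set $\mathcal E$ of terms, let $\mathcal E(\mathcal L)$ be the class of their values under all substitutions from $\mathcal L$.

When $\lambda$-free languages are substituted, whether a node contains $\lambda$ does not depend on the substitution. We call the node *nullable* if it does contain $\lambda$, and define the choice depth of a term accordingly. The set $\mathcal E$ is *hereditary* if it is closed under replacing a subterm by one of its immediate subterms.

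**THEOREM 3.6.** *Let $|\Sigma|\ge2$, and let $\mathcal E$ be a hereditary set of terms. The following statements are equivalent:*

(i) *The choice depths of the terms in $\mathcal E$ are bounded.*

(ii) *For every $\lambda$-free $\mathcal L\in\mathcal{IFR}\cap\mathcal{ECN}$ with finite elasticity, $\mathcal E(\mathcal L)$ is contained in a refutably inferable class.*

(iii) *The conclusion of (ii) holds for $\mathcal S=\{\emptyset\}\cup\{\{w\}\mid w\in\Sigma^+\}$.*

PROOF. Corollary 3.5 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Suppose that (i) fails. We show that $\mathcal E(\mathcal S)$ has uncountable closure.

Put $u_i=ba^i$ and $U=\{u_i\mid i\in N\}$. The choice nodes on a path are of three types:

1. unions;
2. products whose child off the path is nullable;
3. the remaining choice nodes.

Suppose first that paths contain arbitrarily many nodes of type 1. By heredity, $\mathcal E$ contains a union of $k$ variables for every $k$.

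Suppose next that paths contain arbitrarily many nodes of type 2. Every nullable subterm contains $*$ or $\dagger$, so it can be reduced to $x^*$ or $x^\dagger$. Thus, for every $k$, the set $\mathcal E$ contains a term formed by products from $k$ such factors.

In either case, substitute the singletons $\{u_i\}$, $i\in I$, where $|I|=k$. Each $u_i$ has exactly one $b$, so the value meets $U$ in exactly $\{u_i\mid i\in I\}$. By compactness, every nonempty subset of $U$ is the intersection of $U$ with a member of the closure. The closure is therefore uncountable.

In the remaining case, there are stretches of paths with no union and arbitrarily many nodes of type 3. Such a node is not nullable, whereas its child on the path is. Between two of them there is consequently a nullable node whose child on the path is not nullable. As it is not a union, it is $*$ or $\dagger$. By heredity, for every $k$ the set $\mathcal E$ contains a term $t_1$ of the following form: $t_k=x_k$, and for $i<k$, the term $t_i$ is a product, in some order, of $x_i$ with $t_{i+1}^*$ or $t_{i+1}^\dagger$.

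Fix $j_1<j_2<\cdots$ and substitute $\{u_{j_i}\}$ for $x_i$. Every string in the value is an interleaving of copies of the $u_{j_i}$, and the indices $i$ used form an initial segment of $\{1,\dots,k\}$. Also, for each $s\le k$, some string uses exactly one copy of each of $u_{j_1},\dots,u_{j_s}$. Hence the greatest length of a string with exactly $s$ occurrences of $b$ is
$$|u_{j_1}|+\dots+|u_{j_s}|.$$
Let $k$ tend to infinity and take a convergent subsequence of the values. Its limit has this property for every $s$, and so determines $(j_i)$. There are uncountably many such sequences. □

**COROLLARY 3.7.** *Let $|\Sigma|\ge2$ and $O\subseteq\mathcal{OPE}$. The whole generated class $\bigcup_n\mathcal L(n,O)$ is refutably inferable for every $\lambda$-free $\mathcal L\in\mathcal{IFR}$ that contains $\emptyset$ and satisfies Theorem 3.4 (ii), if and only if*
$$O\subseteq\{\cap,\cdot,\diamond,+\}\quad\text{or}\quad O\subseteq\{\cap,+,*,\dagger\}.$$

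PROOF. In these two cases there are no choice nodes, so the generated class is $\mathcal L[0,O]$. Otherwise $O$ contains $\cup$, or contains a product together with $*$ or $\dagger$. The set of all terms over $O$ is then hereditary and has unbounded choice depth. By Theorem 3.6, $\mathcal S$ is a counterexample. □

## 4. Inference of Language Equations and Elementary Formal Systems

We now allow expressions of unbounded size inside a recursion. Put $O_+=\{\cup,\cap,\cdot,\diamond,+\}$.

**DEFINITION 4.1.** Let $\mathcal L$ be $\lambda$-free. Consider systems
$$X_j=E_j(X_1,\dots,X_m),\qquad 1\le j\le m,$$
where each $E_j$ uses operations of $O_+$, has unknowns or members of $\mathcal L$ at its leaves, and has at most $n$ unions on each path. We denote by $EQ(\mathcal L,m,n)$ the class of first components of their least solutions.

Systems of this kind include those describing $\lambda$-free conjunctive grammars [16].

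**THEOREM 4.2.** *Let $\mathcal L\in\mathcal{IFR}\cap\mathcal{ECN}$ be $\lambda$-free, contain $\emptyset$, and have M-finite thickness and finite elasticity. For all $m\ge1$ and $n\ge0$, the class $EQ(\mathcal L,m,n)$ is refutably inferable and is inferable from positive data.*

PROOF. We encode each right-hand side as a single language. Let $s_1,s_2,\dots$ be an effective enumeration without repetition of the $m$-tuples $s_i=(s_{i,1},\dots,s_{i,m})$ of finite subsets of $\Sigma^+$. Use the alphabet $\Sigma\times N$, giving the letter $(a,i)$ length $i$. Let $w^{(i)}$ be the copy of $w$ over $\Sigma\times\{i\}$, and put
$$\widehat A=\{w^{(i)}\mid w\in A,\ i\in N\},\qquad V_j=\{w^{(i)}\mid i\in N,\ w\in s_{i,j}\}.$$

The map $A\mapsto\widehat A$ is finitary, and each $V_j$ is recursive. By Lemmas 2.4 and 2.6, the class
$$\widehat{\mathcal L}=\{\widehat A\mid A\in\mathcal L\}\cup\{V_1,\dots,V_m\}$$
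belongs to $\mathcal{IFR}\cap\mathcal{ECN}$, is closed and has finite elasticity. It also contains $\emptyset$. By Lemma 2.8, Theorem 2.13 and the remark following it, $\mathcal K=\widehat{\mathcal L}[n,O_+]$ has the same four properties.

For a right-hand side $E$, let $\widehat E$ be its value when each leaf $A\in\mathcal L$ is replaced by $\widehat A$ and each $X_j$ by $V_j$. All values are $\lambda$-free, so the only choice nodes are unions. Hence the languages $\widehat E$ are exactly the members of $\mathcal K$. Every scattered substring of $w^{(i)}$ is again over $\Sigma\times\{i\}$, so induction on $E$ gives
$$w^{(i)}\in\widehat E\iff w\in E(s_i). \tag{4}$$

For languages $Y_1,\dots,Y_m$ over $\Sigma\times N$, let $(Z_1,\dots,Z_m)$ be the least tuple of subsets of $\Sigma^+$ satisfying, for all $w\in\Sigma^+$ and all $i,j$,
$$w^{(i)}\in Y_j\ \text{ and }\ s_{i,r}\subseteq Z_r^{\le|w|}\ (1\le r\le m)\quad\Longrightarrow\quad w\in Z_j.$$
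Put $g(Y_1,\dots,Y_m)=Z_1$. This operation is monotone. Up to length $l$, only a computable finite set of pairs $(w,i)$ is relevant, so $g$ is finitary.

Now let $Y_j=\widehat E_j$. Each $E_j$ is monotone, and membership of $w$ in its value depends only on strings of length at most $|w|$. By (4), the rule therefore says exactly that $E_j(Z_1,\dots,Z_m)\subseteq Z_j$ for all $j$. Thus $(Z_1,\dots,Z_m)$ is the least solution, and
$$EQ(\mathcal L,m,n)=g(\mathcal K,\dots,\mathcal K).$$
Lemma 2.4 and Theorems 3.1 and 3.2 complete the proof. □

Let $\mathcal M_k=L(\mathcal{LB}^{\le k},p)$ be the class of languages defined by length-bounded elementary formal systems with at most $k$ axioms, as in [17, §4]. It is $\lambda$-free and contains $\emptyset$. It belongs to $\mathcal{IFR}\cap\mathcal{ECN}$ and has M-finite thickness [17, Theorem 4.2 and Lemmas 4.8, 4.9, 4.17]. It also has finite elasticity [18].

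Mukouchi and Arikawa [14] proved that $\mathcal M_k$ is refutably inferable. Our results give strictly more.

**COROLLARY 4.3.** *For all $k,m\ge1$, $n\ge0$ and $O\subseteq\mathcal{OPE}$, the classes $\mathcal M_k[n,O]$ and $EQ(\mathcal M_k,m,n)$ are refutably inferable and are inferable from positive data.*

*If $|\Sigma|\ge2$, then already $\mathcal M_1[1,\{\cup,\cap\}]$ is contained in no class obtained from the classes $\mathcal M_k$ by finitely many set theoretic unions and elementwise operations of $\mathcal{OPE}$.*

PROOF. The first assertion follows from Theorems 3.4 and 4.2.

For the second, we count truncations. A derivation of $p(w)$ with $|w|\le l$ in a length-bounded system uses only axioms whose heads and bodies have length at most $l$. Each such axiom has $O(l)$ symbols. After renaming variables and predicates, we obtain $|\mathcal M_k^{\le l}|\le2^{O(l\log l)}$ for fixed $k$. A bound of this form is preserved by set theoretic unions and by elementwise operations of $\mathcal{OPE}$.

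For $1\le i\le l$, let $U_i\in\mathcal M_1$ be defined by the axiom $p(x_1\cdots x_{i-1}ax_{i+1}\cdots x_l)$. For a nonempty set $G$ of two-element subsets of $\{1,\dots,l\}$, put
$$L_G=\bigcap_{\{i,j\}\in G}(U_i\cup U_j)\in\mathcal M_1[1,\{\cup,\cap\}].$$
The string of length $l$ with $b$ at positions $i,j$ and $a$ elsewhere belongs to $L_G$ exactly when $\{i,j\}\notin G$. The class thus has at least $2^{l(l-1)/2}-1$ truncations at length $l$, which exceeds the bound for large $l$. □

## References

[1] Y. Akama: *Set systems: order types, continuous nondeterministic deformations, and quasi-orders*, Theoretical Computer Science, **412** (2011), 6235–6251.

[2] Y. Akama: *A new order theory of set systems and better quasi-orderings*, arXiv:1112.2801.

[3] D. Angluin: *Inductive inference of formal languages from positive data*, Information and Control, **45** (1980), 117–135.

[4] M. de Brecht and A. Yamamoto: *Topological properties of concept spaces*, Proc. Algorithmic Learning Theory, 2008.

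[5] A. Freund: *From Kruskal's theorem to Friedman's gap condition*, Mathematical Structures in Computer Science, **30** (2020).

[6] E. M. Gold: *Language identification in the limit*, Information and Control, **10** (1967), 447–474.

[7] J. Goubault-Larrecq: *Non-Hausdorff Topology and Domain Theory*, Cambridge University Press, 2013.

[8] M. Hochster: *Prime ideal structure in commutative rings*, Transactions of the American Mathematical Society, **142** (1969), 43–60.

[9] M. Kanazawa: *Learnable Classes of Categorial Grammars*, CSLI Publications, 1998.

[10] S. Kobayashi and T. Yokomori: *On approximately identifying concept classes in the limit*, Proc. Algorithmic Learning Theory, 1995.

[11] A. Lopez: *Fixed points and Noetherian topologies*, arXiv:2207.07614.

[12] T. Moriyama and M. Sato: *Properties of language classes with finite elasticity*, Lecture Notes in Artificial Intelligence, **744** (1993), 187–196.

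[13] T. Motoki, T. Shinohara and K. Wright: *The correct definition of finite elasticity: corrigendum to identification of unions*, Proc. 4th Workshop on Computational Learning Theory, (1991), 375.

[14] Y. Mukouchi and S. Arikawa: *Towards a mathematical theory of machine discovery from facts*, Theoretical Computer Science, **137** (1995), 53–84.

[15] C. St. J. A. Nash-Williams: *On well-quasi-ordering finite trees*, Proceedings of the Cambridge Philosophical Society, **59** (1963), 833–835.

[16] A. Okhotin: *Conjunctive grammars and systems of language equations*, Programming and Computer Software, **28** (2002).

[17] M. Sato: *Inductive inference of formal languages*, Bulletin of Informatics and Cybernetics, **27** (1995), 85–106.

[18] T. Shinohara: *Rich classes inferable from positive data: length-bounded elementary formal systems*, Information and Computation, **108** (1994), 175–186.

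[19] K. Wright: *Identification of unions of languages drawn from an identifiable class*, Proc. 2nd Workshop on Computational Learning Theory, (1989), 328–333.
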